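# Multi-Level Stochastic Games with No Safe Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

In Billard's two-level game, each of two agents uses one learning automaton to choose an action and another to decide on a coalition. The delay at which learning becomes unstable is estimated by holding the coalition probability fixed. We show, for the mean dynamical equation, that no positive delay can be guaranteed safe. For all learning parameters $0<\alpha<\beta$, there is an open set of games in which the estimate is infinite, yet the only equilibrium is unstable at every delay, including zero. Slowing the coalition level does not help. The result extends to every regular reward-penalty scheme that outperforms probability matching in some stationary environment, and it fails for matching itself. For $\alpha<\beta/2$, there is also an open set of games with an infinite estimate and a chaotic invariant set at zero delay.

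## 1 Introduction

Agents that learn from aged information need to know how old that information may be. Billard [1994] studies this question for agents who learn both what to do and whether to work as a group. His analysis freezes the group strategies at equilibrium and computes the delay $\tau_2$ at which the action strategies lose stability. The approximation agrees well with the full equation on his games. He concludes that frequent communication prevents persistent oscillations, and that a larger penalty parameter buys tolerance of delay at some cost in optimality.

We ask how far these conclusions can be extended. One might hope to correct $\tau_2$ by a safety factor, to justify freezing by slowing the group level, or to use a nonlinear scheme. We prove three results about the mean dynamical equation of the model.

1. For every regular scheme (Section 3) that outperforms probability matching, there is an open set of games in which every frozen game converges globally at every delay, but the unique equilibrium of the full game is unstable at every delay. This holds however slowly the group level learns, and it covers all of Billard's admissible parameters.
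2. The accuracy threshold is exact. When all loss probabilities are positive, the linear matching scheme is stable for slow group learning and short delays. A matching scheme that steps in log-odds converges globally at every delay.
3. For the linear scheme with $\alpha<\beta/2$, a game can have $\tau_2=\infty$ and still contain a horseshoe at zero delay. This range includes every parameter setting in Billard's Table 1.

Section 2 reviews related work and Section 3 sets up the model. Section 4 gives a small example that can be checked by hand. The general results are proved in Section 5, and Section 6 discusses their scope.

## 2 Related Work

The learning schemes are described in [Narendra and Thathachar, 1989], and their behavior in one-level zero-sum games in [Lakshmivarahan and Narendra, 1982]. The two-level model of [Billard, 1994] is developed further in [Billard and Lakshmivarahan, 1999], which gives numerical evidence of chaos for small penalty parameters. Reward-inaction learning in the zero-sum case is treated in [Zhou et al., 1999]. We know of no earlier bound on the validity of the frozen approximation, and no proof of chaos in this model.

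Failure to converge without delay is familiar in other settings. Our small example uses a three-stage feedback loop, as in [Jordan, 1993]. Hart and Mas-Colell [2003] rule out uncoupled dynamics that always converge to exact Nash equilibrium, and Kalogiannis et al. [2023] show that several gradient methods fail in games between teams. Those results concern Nash equilibria. Here the rest points are smoothed by the penalty term, and we determine how much smoothing is needed. Separate time scales restore convergence in some classical counterexamples [Leslie and Collins, 2003], so we allow the group level its own rate.

For replicator learning, chaos is observed in [Sato et al., 2002], obtained by embedding in larger games in [Andrade et al., 2021], and studied on the cube by partly numerical methods in [Peixe and Rodrigues, 2022].

Three ideas in our proofs are borrowed. The contraction estimate is due to Birkhoff [1957]. Fast positive feedback opposed by slow negative feedback is the mechanism of [FitzHugh, 1961]. The route to chaos through a triple zero eigenvalue follows [Ibáñez and Rodríguez, 2005; Drubi et al., 2007]. Standard facts about delay equations are taken from [Hale and Verduyn Lunel, 1993].

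## 3 The Model

*Step 1: Games*

Agent 1 consists of players 1 and 3, and agent 2 of players 2 and 4. Player $k$ uses its first strategy with probability $p_k$. We write $\bar p=1-p$ and $x_k=\log(p_k/\bar p_k)$. Players 1 and 2 choose actions. The actions are played in bi-matrix $\mathbf A$ with probability $c=p_3p_4$, and in $\mathbf B$ otherwise. The matrix entries are probabilities of a gain.

Let $L^1,L^2$ be the agents' probabilities of a loss. Each is affine in each of $p_1,p_2,c$, and every such pair with values in $[0,1]$ defines a game. A game is *positive* if its sixteen entries lie in $(0,1)$. Let $L_{k1}$ and $L_{k2}$ be the loss probability of player $k$'s agent with $p_k$ set to 1 and 0, respectively.

*Step 2: Schemes*

Billard's dynamical equation can be written

$$\dot p_k=\theta_kW_k,\qquad W_k=g(\bar p_k)L_{k2}-g(p_k)L_{k1},\tag{1}$$

where the other agent's probabilities are evaluated at time $t-\tau$. His *linear scheme* is $g(p)=p(\beta\bar p+\alpha p)$ with $0<\alpha<\beta$. We take $\theta_1=\theta_2=\theta$ and $\theta_3=\theta_4=\sigma\theta$ with $0<\sigma\le1$. The original model has $\sigma=1$.

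More generally, a *scheme* is a smooth function $g$ on $[0,1]$, zero at 0 and positive on $(0,1)$, such that

$$\varphi(x)=\log\frac{g(p)}{g(\bar p)},\qquad x=\log\frac p{\bar p},$$

has positive derivative. It is *regular* if $g'(0)>0$ and $g(1)>0$. The function $\varphi$ is odd. For a regular scheme, $\varphi(x)=x+\psi(e^x)$ with $\psi$ smooth on $[0,\infty)$, so $\varphi'\to1$ at $\pm\infty$.

In a stationary environment with loss probabilities $L_1,L_2$, an automaton settles where $\varphi(x)=\log(L_2/L_1)$. A scheme is *matching* if $\varphi(x)=x$. It *outperforms matching* if $\varphi(x)<x$ for some $x>0$, that is, if it plays the better strategy more often in at least one environment. The linear scheme is regular, with

$$\varphi(x)=x-\log\frac{\beta p+\alpha\bar p}{\beta\bar p+\alpha p}.$$

It has $\varphi'<1$ everywhere when $\alpha<\beta$, and it is matching when $\alpha=\beta$.

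*Step 3: Linearization*

At an interior equilibrium $\varphi(x_k)=\log(L_{k2}/L_{k1})$, and

$$\frac{d\,\delta x_k}{dt}=-\theta_k\omega_k\Big[\varphi'(x_k)\,\delta x_k+\sum_{j\ne k}\Delta_{kj}\,\delta x_j\Big],\qquad \omega_k=\frac{g(p_k)L_{k1}}{p_k\bar p_k},\tag{2}$$

with the other agent's terms delayed. Here $\Delta_{kj}=\partial\log(L_{k1}/L_{k2})/\partial x_j$. Let $s_j$ indicate that player $j$ uses its first strategy, and let $\mu$ be the law of $(s_1,\dots,s_4)$ given that player $k$'s agent loses. Differentiation gives

$$\Delta_{kj}=\mu(s_j=1\mid s_k=1)-\mu(s_j=1\mid s_k=0).\tag{3}$$

An equilibrium is *stable* if all characteristic roots have negative real part, and *unstable* if one has positive real part.

*Step 4: Frozen Games*

Fixing $c$ leaves a game between players 1 and 2. The estimate $\tau_2$ is the delay at which this game, with $c$ at its equilibrium value, loses stability. Its characteristic equation is

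$$(\lambda-X_1)(\lambda-X_2)=Y_1Y_2e^{-2\lambda\tau},\tag{4}$$

where $X_k<0$ and $Y_k$ are the derivatives of $\theta W_k$ in player $k$'s own and opposing probabilities.

**Lemma 1.**

(i) *For positive $a_i$, the function $\log\frac{a_1e^y+a_2}{a_3e^y+a_4}$ has slope at most $\tanh\big(\frac14\big|\log\frac{a_1a_4}{a_2a_3}\big|\big)$ in absolute value.*

(ii) *Let bounded vector functions $u,v$ satisfy*
$$\dot u_i=-w_i(t)\,[u_i-F_i(v(t-\tau))],\qquad \dot v_j=-\tilde w_j(t)\,[v_j-G_j(u(t-\tau))],$$
*with rates bounded below by a positive constant. If $F,G$ have Lipschitz constants $\gamma_1,\gamma_2$ in the maximum norm and $\gamma_1\gamma_2<1$, then $(u,v)$ converges to the unique solution of $u=F(v)$, $v=G(u)$.*

*Proof.* In (i), the derivative is the difference of two values of the logistic function, at points a distance $D=|\log(a_1a_4/a_2a_3)|$ apart. This is at most $\tanh(D/4)$. In (ii), the fixed point exists by contraction. Let $U,V$ be the upper limits of the distances of $u,v$ from it. Variation of constants gives $U\le\gamma_1V$ and $V\le\gamma_2U$, so both vanish. ∎

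For a regular scheme and a frozen positive game, $x_k$ moves toward the bounded response $\varphi^{-1}(\log(L_{k2}/L_{k1}))$, a function of the opponent's log-odds. The equations therefore have the form in (ii). We call the game *frozen-stable* if the two responses have $\gamma_1\gamma_2<1$ for every $c\in[0,1]$.

In a frozen-stable game, every frozen game converges globally at every delay. Moreover $|Y_1Y_2|<X_1X_2$, so (4) has no root with $\operatorname{Re}\lambda\ge0$, and $\tau_2=\infty$.

## 4 An Example

Consider the linear scheme with $\sigma=1$ and the game in Figure 1.

| $\mathbf A$ | | $\mathbf B$ | |
|---|---|---|---|
| 1/2, 1 | 0, 0 | 1/2, 1 | 2/3, 0 |
| 1, 0 | 1/2, 1 | 1/3, 0 | 1/2, 1 |

Figure 1: A Game with No Safe Delay for $\beta>11\alpha$

Its losses are

$$L^1=\tfrac12+\tfrac16(4c-1)(p_1-p_2),\qquad L^2=p_1\bar p_2+\bar p_1p_2.$$

The only equilibrium has all $p_k=1/2$. To see this, note that $p_1\in\{0,1\}$ forces $p_2=p_1$, and then $W_1\ne0$. Thus $p_1$ is interior, $\varphi(x_2)=x_1$ and $p_4=1/2$. If $p_1>1/2$, then $p_2>p_1$, so $L^1$ decreases in $c$ and $p_3>1/2$. But then $c>1/4$, which forces $p_1<1/2$. The opposite case is symmetric. Hence $p_1=p_2=1/2$, and $p_3=1/2$ follows.

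At $c=1/4$, agent 1's loss is constant. Hence $Y_1=0$ and $\tau_2=\infty$.

For the full system, put $b=\varphi'(0)=2\alpha/(\alpha+\beta)$ and $\Lambda=b+2\lambda/(\theta(\alpha+\beta))$. Player 4 contributes the stable root $\Lambda=0$. In the other modes $\delta x_4=0$, and (2) reads

$$\Lambda\,\delta x_1=-\tfrac16\delta x_3,\qquad \Lambda\,\delta x_2=e^{-\lambda\tau}\delta x_1,\qquad \Lambda\,\delta x_3=-\tfrac16(\delta x_1-e^{-\lambda\tau}\delta x_2).$$

Therefore

$$36\Lambda^3-\Lambda+e^{-2\lambda\tau}=0.$$

At $\tau=0$ the left side is $(3\Lambda+1)(12\Lambda^2-4\Lambda+1)$, with roots $\Lambda=(1\pm i\sqrt2)/6$. These are unstable when $b<1/6$, that is, when $\beta>11\alpha$.

Delay cannot restore stability, by the crossing argument of [Cooke and van den Driessche, 1986]. The value $\lambda=0$ is never a root. As a polynomial in $\lambda$, $36\Lambda^3-\Lambda$ has three real zeros $a_j$. At a characteristic root $\lambda=iy$, implicit differentiation gives

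$$\operatorname{Re}\,(d\lambda/d\tau)^{-1}=\sum_j\frac1{2(a_j^2+y^2)}>0.$$

Roots thus cross the imaginary axis only from left to right. In particular, the game is unstable at all delays for Billard's setting $\alpha=0.02$, $\beta=0.4$.

## 5 Analysis

### 5.1 Instability at Every Delay

The example needs a small penalty parameter. The next construction needs only an arbitrarily small advantage over matching.

**Theorem 1.** *Let a regular scheme outperform matching. There is a nonempty open set of positive games, each with the following properties.*

(a) *It is frozen-stable, so $\tau_2=\infty$.*

(b) *Equation (1) has exactly one equilibrium.*

(c) *This equilibrium is unstable for all $\tau\ge0$, $\theta>0$ and $0<\sigma\le1$.*

At $\tau=0$, it follows from the center-stable manifold theorem that almost every solution fails to converge.

In the construction, the action players form a positive feedback loop with gain just below one. Player 3 lifts the gain above one. Player 4, whose losses make it much slower, pulls the static gain back below one. The static gain gives uniqueness, while the gain at intermediate frequencies gives instability.

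*Proof.*

*Step 1: The Game*

Since $\varphi'<1$ somewhere and $\varphi'\to1$ at infinity, $\varphi'$ attains a minimum $b\in(0,1)$ at some $x^*$. Let $p^*$ be the corresponding probability, and put

$$b_0=\varphi'(0),\qquad K=e^{\varphi(x^*)},\qquad m=\frac{p^*}{p^*+K\bar p^*}.$$

We choose $r>0$ small, and then $0<\varepsilon\le r^4$ small depending on $r$. Define

$$a=\frac{r^2m\bar m}{b_0},\qquad q=4b_0r^2,\qquad d=\frac{b-a+r^3}{1-a}=b-(1-b)a+O(r^3).$$

Use coordinates $\xi=x_1-x^*$, $\eta=x_2-\log\varepsilon$, $\zeta=x_3$, $\kappa=x_4$. Write $T=4c-1$, $u=\tanh(\xi/2)$ and $V=\frac12(p_1/p^*+\bar p_1/\bar p^*)$. Both $V$ and $Vu=\frac12(p_1/p^*-\bar p_1/\bar p^*)$ are affine in $p_1$. Hence

$$\begin{aligned}
L^1&=\varepsilon p_1\bar p_2(1+r\bar mT)+K\bar p_1p_2(1-rmT),\\
L^2&=\varepsilon V\big[p_2(1-du-qTu)+\varepsilon e^{\psi(\varepsilon)}\bar p_2(1+du-qTu)\big]
\end{aligned}$$

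define a game, after multiplication by a fixed constant that makes all entries less than one. Agent 2's loss entries are positive. Some of agent 1's are zero, and Step 4 removes them.

*Step 2: Uniqueness*

At an equilibrium, $p_2$ and $p_4$ are interior because agent 2's losses are positive. It follows in turn that $p_1$ and $p_3$ are interior.

Write $L^i=L^i|_{T=0}\,(1+R_iT)$. Then

$$R_1=r\Big(\frac{me^{\xi-\eta}}{me^{\xi-\eta}+\bar m}-m\Big),\qquad R_2=\frac{-qu\,(e^\eta+e^{\psi(\varepsilon)})}{e^\eta(1-du)+e^{\psi(\varepsilon)}(1+du)}.$$

The equilibrium equations are

$$\varphi(x^*+\xi)-\varphi(x^*)=\eta+\log\frac{1-rmT}{1+r\bar mT},\tag{5}$$

$$\eta+\psi(\varepsilon e^\eta)-\psi(\varepsilon)=\log\frac{1+du-qTu}{1-du-qTu},\tag{6}$$

$$\varphi(\zeta)=\log\frac{1-R_1}{1+(4p_4-1)R_1},\qquad \varphi(\kappa)=\log\frac{1-R_2}{1+(4p_3-1)R_2}.\tag{7}$$

The origin is a solution. The left side of (6) equals $\varphi(\eta+\log\varepsilon)-\varphi(\log\varepsilon)$. Since $\varphi'\ge b$, equation (6) bounds $\eta$, equation (5) confines $\xi$ to a compact interval $I$, and (7) gives $\zeta,\kappa=O(r)$. These bounds are uniform for small $r,\varepsilon$.

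The equations are smooth up to $r=\varepsilon=0$. There, (6) and (7) have the unique, nondegenerate solution $\eta=2\operatorname{artanh}(bu)$, $\zeta=\kappa=0$. By compactness and the implicit function theorem, they determine $\eta,\zeta,\kappa$ as smooth functions of $\xi\in I$ and small $r,\varepsilon$. The resulting function $T$ vanishes at $r=0$, so it is $O(r)$ in $C^2(I)$.

Let $G(\xi)$ be the left side of (5) minus the right side, after this substitution. Then $G=G_0+O(r^2)$ in $C^2(I)$, where

$$G_0(\xi)=\varphi(x^*+\xi)-\varphi(x^*)-2\operatorname{artanh}(bu).$$

We have $G_0'(0)=0$ and, for some $c_0>0$,

$$G_0'(\xi)\ge b-\frac{b(1-u^2)}{1-b^2u^2}\ge b(1-b^2)u^2\ge c_0\xi^2\quad\text{on }I.$$

Let $b_\varepsilon=\varphi'(\log\varepsilon)=1+O(\varepsilon)$. Differentiating at the origin gives

$$\eta'=\frac d{b_\varepsilon},\qquad \zeta'=-\frac{2rm\bar m}{b_0}(1-\eta'),\qquad \kappa'=\frac q{b_0},\qquad T'=\frac{\zeta'+\kappa'}2.$$

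Thus

$$G'(0)=b-a-(1-a)d/b_\varepsilon+2r^3=r^3+O(\varepsilon).$$

Consequently, throughout $I$,

$$G'(\xi)\ge G'(0)+c_0\xi^2-O(r^2)|\xi|\ge r^3-O(r^4)>0.$$

The origin is the only equilibrium, and it is nondegenerate.

*Step 3: Instability*

Measure time and delay in units of $1/(\sigma\theta)$. With a superscript marking delayed values, the linearization is

$$\begin{aligned}
\sigma\dot\xi&=-\omega_1\big[b\xi-\eta^\tau+\tfrac r2(\zeta+\kappa^\tau)\big],&\qquad \sigma\dot\eta&=-\omega_2[b_\varepsilon\eta-d\xi^\tau],\\
\dot\zeta&=-\omega_3[b_0\zeta+2rm\bar m(\xi-\eta^\tau)],& \dot\kappa&=-\omega_4[b_0\kappa-q\xi^\tau].
\end{aligned}$$

At the equilibrium, $L_{11},L_{21},L_{31}$ have exact order $\varepsilon$, and $L_{41}$ has exact order $\varepsilon^2$. Since $g'(0)>0$, the same orders hold for $\omega_1,\omega_2,\omega_3$ and $\omega_4$.

Eliminating $\eta,\zeta,\kappa$ shows that $\lambda$ is a characteristic root if $e^{2\lambda\tau}=H(\lambda)$, where

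$$H(\lambda)=\frac1{b+\sigma\lambda/\omega_1-\hat a}\left[\frac{(1-\hat a)\,d}{b_\varepsilon+\sigma\lambda/\omega_2}-\frac{rq/2}{b_0+\lambda/\omega_4}\right],\qquad \hat a=\frac{r^2m\bar m}{b_0+\lambda/\omega_3}.$$

For $\operatorname{Re}\lambda\ge0$ we have $|\hat a|\le a<b$, so $H$ has no poles there. We allow $\sigma=0$ in this formula, for use in Step 4. Set

$$h=\log\Big(1+\frac{r^3}{b-a}\Big),\qquad \nu=\varepsilon^{3/2},\qquad \Omega=\{\lambda:\operatorname{Re}\lambda\ge0,\ \nu\le|\lambda|\le(5+4\pi/h)\nu\}.$$

On $\Omega$, as $\varepsilon\to0$, we have $\lambda/\omega_k\to0$ for $k\le3$ and $|\lambda|/\omega_4\to\infty$. So $H\to e^h$ uniformly, and for small $\varepsilon$,

$$|\log H(\lambda)-h|<h/2\qquad(\lambda\in\Omega,\ 0\le\sigma\le1).\tag{8}$$

Suppose first that $\tau\le h/(4\nu)$. Then $H(\nu)>e^{h/2}\ge e^{2\nu\tau}$. As $\lambda\to+\infty$, $H$ tends to 0 if $\sigma>0$, and to $d/(bb_\varepsilon)<1$ if $\sigma=0$. There is therefore a real root $\lambda>\nu$.

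Suppose now that $\tau\ge h/(4\nu)$. Choose an integer $n$ with $2\nu\le\pi n/\tau\le2\nu+\pi/\tau$. Consider the closed disc with center $(h+2\pi in)/(2\tau)$ and radius $h/(4\tau)\le\nu$. Its points have positive real part and satisfy

$$\nu\le|\lambda|\le2\nu+\frac\pi\tau+\frac{3h}{4\tau}\le(5+4\pi/h)\nu.$$

By (8), the map $\lambda\mapsto(\log H(\lambda)+2\pi in)/(2\tau)$ sends the disc into itself. Brouwer's theorem gives a fixed point, which is a root with positive real part.

*Step 4: Nearby Games*

A unique, nondegenerate, interior equilibrium remains unique under small changes of the game, since the cube is compact. This gives (b).

For (c), solve each agent's two linearized equations in terms of the other agent's variables. Let $\mathbf H(\lambda)$ be the product of the two resulting $2\times2$ matrices, with the delay factors removed. A zero of $\det(e^{2\lambda\tau}-\mathbf H(\lambda))$ is a characteristic root. On compact subsets of $\operatorname{Re}\lambda\ge0$, the matrix $\mathbf H$ is analytic in $\lambda$ and jointly continuous in $\lambda$, $\sigma\in[0,1]$ and the nearby game. In our game its eigenvalues are $H$ and 0.

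The zeros found for $(\sigma,\tau)\in[0,1]\times[0,h/(4\nu)]$ persist throughout one neighborhood of the game, by Rouché's theorem and compactness. For larger $\tau$, the simple eigenvalue near $H$ is continuous on $\Omega$ and still satisfies (8), so the disc argument applies to it.

For (a), Lemma 1(i) and $\varphi'\ge b$ give $\gamma_1\le1/b$ in every positive game. In our game, agent 2's frozen loss matrix has cross ratio

$$\frac{(1+d)^2-q^2T^2}{(1-d)^2-q^2T^2}.$$

Its log loss ratio therefore has slope at most $d+O(r^4)$. Its response stays within a bounded distance of $\log\varepsilon$, where $\varphi'=1+O(\varepsilon)$. Hence $\gamma_2\le d+O(r^4)<b$, uniformly in $c$. The strict bound persists in nearby games, so all sufficiently near positive games satisfy (a), (b) and (c). ∎

### 5.2 The Threshold

The hypothesis of Theorem 1 cannot be relaxed to include matching. Besides the linear scheme with $\alpha=\beta$, we consider the non-regular matching scheme $g(p)=p^2\bar p$. It is the mean equation of a simple rule: after a loss, move the log-odds by $\theta$ away from the strategy just played, and after a gain, do nothing.

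**Theorem 2.** *In every positive game, the following hold.*

(a) *For $g(p)=p^2\bar p$ and $\sigma=1$, there is a unique interior equilibrium. At every delay, it attracts all solutions whose initial history lies in the open cube.*

(b) *For the linear scheme with $\alpha=\beta$, the same point is the only equilibrium. For each sufficiently small $\sigma$, it is stable at all sufficiently small delays.*

*Proof.* (a) Here $\dot x_k=\theta(\bar p_kL_{k2}-p_kL_{k1})$. Let $\ell_{ij}$ be $L^1$ at $p_1=i$, $p_3=j$, a function of the delayed $x_2,x_4$. Then

$$\dot x_1+\dot x_3=2\theta(\bar p_1\bar p_3\ell_{00}-p_1p_3\ell_{11}),\qquad \dot x_1-\dot x_3=2\theta(\bar p_1p_3\ell_{01}-p_1\bar p_3\ell_{10}).$$

So $x_1+x_3$ moves toward $\log(\ell_{00}/\ell_{11})$, and $x_1-x_3$ toward $\log(\ell_{01}/\ell_{10})$. These targets are bounded. Hence the solution is bounded and the rates of approach are bounded below.

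By Lemma 1(i), the partial derivatives of each target are bounded in absolute value by some $\gamma<1$. Since

$$|\delta x_2|+|\delta x_4|=\max_\pm|\delta x_2\pm\delta x_4|,$$

the targets are $\gamma$-Lipschitz in the maximum norm of $(x_2+x_4,\,x_2-x_4)$. The same holds for agent 2, and Lemma 1(ii) applies.

(b) All equilibria are interior and satisfy the same equations as in (a). Let $N$ be the matrix in (2), with $N_{kk}=1$ and $N_{kj}=\Delta_{kj}$, and put $S_j=2s_j-1$. Under the law $\mu$ of player $k$'s agent, the equilibrium condition says $\mathbb E S_k=0$. Thus $N_{kj}=\mathbb E[S_kS_j]$ by (3).

We claim that all principal minors of $N$ are positive. By [Fiedler and Pták, 1962], this holds if no $v\ne0$ satisfies $v_k(Nv)_k\le0$ for all $k$. Suppose such a $v$ exists. By symmetry, assume $|v_1|+|v_3|\ge|v_2|+|v_4|$. For $k=1,3$, choose signs $e_k$ with $e_kv_k=|v_k|$ and $e_k(Nv)_k\le0$.

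Put $D=e_1S_1+e_3S_3$ and $f=\sum_jv_jS_j$. Since $D$ has mean zero, it equals $2$ and $-2$ with the same probability $P>0$. Therefore

$$0\ge\mathbb E[Df]=2P\big(\mathbb E[f\mid D=2]-\mathbb E[f\mid D=-2]\big).$$

On $D=\pm2$ we have $v_1S_1+v_3S_3=\pm(|v_1|+|v_3|)$. The conditional means of $S_2,S_4$ lie strictly between $-1$ and 1, because the game is positive. The right side is thus positive, a contradiction.

At $\tau=0$ the Jacobian is $-\operatorname{diag}(\theta_k\omega_k)N$. As $\sigma\to0$, two eigenvalues tend to those of its action block. The other two, divided by $\sigma$, tend to those of the Schur complement of that block, taken at $\sigma=1$. By the claim, both $2\times2$ matrices have negative trace and positive determinant. The equilibrium is therefore stable for small $\sigma$, and stability persists for small delays. ∎

Call a scheme *stabilizable* if every positive game has a stable equilibrium for some $\sigma\in(0,1]$ and some $\tau\ge0$. Define its *error* as the supremum, over stationary environments, of its limiting loss probability minus $\min(L_1,L_2)$.

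**Corollary.** *The least error of a stabilizable regular scheme is $3-2\sqrt2\approx0.17$. It is attained by the linear scheme with $\alpha=\beta$.*

*Proof.* By Theorem 1, a stabilizable regular scheme never plays the better strategy more often than matching does. Matching has loss $2L_1L_2/(L_1+L_2)$. Its excess is largest at $(L_1,L_2)=(\sqrt2-1,1)$, where it equals $3-2\sqrt2$. Theorem 2(b) gives attainment. ∎

This floor comes from the second level. In a positive one-level game with nondegenerate equilibria, every regular scheme has a stable equilibrium at small delays. Indeed, the indices sum to one, and the trace is negative at every equilibrium.

### 5.3 Chaos without Delay

By a *horseshoe* we mean a compact hyperbolic invariant set on which a return map is conjugate to the full shift on two symbols. A horseshoe has positive entropy and infinitely many periodic orbits, and it persists under $C^1$-small perturbations. We use two published results.

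- For some $C>0$, the Michelson equation $y'''+y'+y^2/2=C^2$ has orbits homoclinic to its equilibria. The proof is computer-assisted [Wilczak, 2006].
- A smooth three-dimensional flow has a horseshoe if it has an orbit homoclinic to a saddle-focus whose real eigenvalue is larger in absolute value than the real part of the complex pair [Shilnikov, 1970; see also Homburg and Sandstede, 2010].

The Michelson eigenvalues solve $\lambda^3+\lambda\pm\sqrt2C=0$ and sum to zero, so the second result applies. Substituting $y=\sqrt2C-2Y$ shows that

$$Y'''=-\sqrt2C\,Y-Y'+Y^2\tag{9}$$

has a horseshoe.

**Theorem 3.** *For the linear scheme with $0<\alpha<\beta/2$ and $\sigma=1$, there is a nonempty open set of positive, frozen-stable games in which (1) has a horseshoe at $\tau=0$.*

*Proof.* Rescale time so that $\theta=1$.

*Step 1: A Zero Eigenvalue for Agent 1*

Agent 1's loss will not depend on $p_2$. Fix $p_4=1/2$ and a small $p_3=z$. Put $m(p)=(\beta p+\alpha\bar p)/(\alpha+\beta)$ and $E=s_3s_4$. The condition $W_k=0$ is equivalent to $\mu(s_k=1)=m(p_k)$. At a given interior point, any positive law of $(s_1,E)$ can be realized under $\mu$: take the four loss entries proportional to its ratios to the unconditioned law.

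Let $\chi=\mu(E=1)$. Given $E=0$, the loss does not depend on $(s_3,s_4)$, so $\mu(s_3=0)=\bar\chi(1-z)/(1-z/2)$. Thus $W_3=0$ when

$$\chi=m(z)-\frac{z\,\bar m(z)}{2(1-z)}=m(0)+\frac{\beta/2-\alpha}{\alpha+\beta}\,z+O(z^2).$$

Since $\alpha<\beta/2$, there is a $p_1^*\in(0,1)$ with $m(p_1^*)=\chi$.

For $0\le w<1$, choose the law in which $s_1$ and $E$ both have mean $\chi$, coincide with probability $w$, and are otherwise drawn independently. Then $W_1=W_3=0$ at $(p_1^*,z)$ for every $w$. By (3),

$$\Delta_{13}\Delta_{31}=w^2\,\frac{1-z}{1-z/2}\,\frac\chi{m(z)}=w^2\Big(1-\frac{\alpha+\beta}{2\alpha}z+O(z^2)\Big),$$

while

$$\varphi'(x_1)\varphi'(x_3)<\varphi'(x_3)=1-\frac{(\alpha+\beta)(\beta-\alpha)}{\alpha\beta}z+O(z^2).$$

Let $J(w)$ be the Jacobian of $(W_1,W_3)$ in $(p_1,p_3)$. Since $(\beta-\alpha)/\beta>1/2$, for small $z$ its determinant has a simple zero at some $w_0\in(0,1)$. All entries of $J(w_0)$ are negative. Its other eigenvalue is therefore some $-\rho<0$, and its null vectors have no zero component.

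We also need $p_4$ to act on the zero mode. Write

$$W_3=(\alpha+\beta)[\bar p_3L_{32}-\bar m(p_3)L^1].$$

If $p_3$ and $p_4$ vary with $c$ fixed, then $W_1$ is constant and $dW_3/dp_3=-\alpha L^1/(1-z)\ne0$ at the equilibrium. The left null vector of $J(w_0)$ annihilates $\partial(W_1,W_3)/\partial p_3$, so it cannot also annihilate $\partial(W_1,W_3)/\partial p_4$.

*Step 2: A Triple Zero Eigenvalue*

Put $U=p_1-p_1^*$ and $T=c-z/2$. For parameters $K,S$, $|n|\le1/4$ and small $\varepsilon>0$, let

$$L^2=\varepsilon\big[1+(2p_2-1)(U/4+\varepsilon KT)+\varepsilon SUT+nU\big].$$

The game is positive, and $(p_1^*,1/2,z,1/2)$ is an equilibrium. Choose $w$ near $w_0$ so that the small eigenvalue of $J(w)$ is $\varepsilon a$, where $a$ is a further parameter.

Let $y_1,f$ be the slow and fast eigencoordinates of $J(w)$, scaled so that $U=y_1$ when $f=0$. Put $y_2=\delta p_2$, $y_3=\delta p_4/\varepsilon$ and $g_0=g(1/2)$. The linearization is

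$$\dot{\mathbf y}=\varepsilon\big[(M+O(\varepsilon))\mathbf y+O(1)f\big],\qquad \dot f=(-\rho+O(\varepsilon))f+O(\varepsilon)y_3,$$

$$M=\begin{pmatrix}a&0&j\\-g_0/2&-2\alpha&0\\-g_0zS&-2g_0zK&-2\alpha\end{pmatrix},$$

where $j\ne0$ by Step 1. It does not depend on $n$. If $P$ is its characteristic polynomial, then $\varepsilon^{-3}P(\varepsilon\Lambda)$ extends smoothly to $\varepsilon=0$, with value

$$\rho\det(\Lambda-M)=\rho\big\{(\Lambda-a)(\Lambda+2\alpha)^2+jg_0z\,[S(\Lambda+2\alpha)-g_0K]\big\}.$$

The map from $(a,S,K)$ to the coefficients of $\Lambda^2,\Lambda,1$ is an affine bijection. By the implicit function theorem, for each small $\varepsilon$ there are parameters that give a triple zero eigenvalue and a negative fourth eigenvalue. The three coefficients are local coordinates near those parameters. The limiting nilpotent matrix $M$ has rank two, so the zero eigenvalue has a single Jordan block.

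*Step 3: The Quadratic Term*

Let $\ell,v$ be unit left and right null vectors in the coordinates $(\mathbf y,f)$. Let $Q$ be $\ell$ applied to the quadratic part of the vector field at $v$. The parameter $n$ adds exactly $-2\alpha\varepsilon nU\,\delta p_k$ to $W_k$ for $k=2,4$. So $Q$ is affine in $n$, with slope

$$-2\alpha\varepsilon\,U(v)\,(\ell_2v_2+\ell_3v_3).$$

As $\varepsilon\to0$, the $f$-components of $\ell,v$ vanish, and the remaining components tend to null vectors of $M$. For these, the form of $M$ gives $\ell_1\ne0$ and $v_1\ne0$, and the Jordan block gives $\ell\cdot v=0$. Thus $U(v)(\ell_2v_2+\ell_3v_3)\to-\ell_1v_1^2\ne0$. Fix a small $\varepsilon$ and an $n$ with $Q\ne0$.

*Step 4: Rescaling*

Restrict the system to its parameter-dependent center manifold, and put the linear part in companion form:

$$\dot Z_1=Z_2+O(|Z|^2),\qquad \dot Z_2=Z_3+O(|Z|^2),\qquad \dot Z_3=\nu_0Z_1+\nu_1Z_2+\nu_2Z_3+O(|Z|^2).$$

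By Step 2, all small $(\nu_0,\nu_1,\nu_2)$ are realized by games. By Step 3, the coefficient $Q_0$ of $Z_1^2$ in the last equation is nonzero when these parameters vanish. Take

$$(\nu_0,\nu_1,\nu_2)=(-\sqrt2C\delta^3,-\delta^2,0),\qquad Z_i=\delta^{i+2}Y_i/Q_0,$$

and use $\delta t$ as time. As $\delta\to0$, the system converges in $C^1$ on bounded sets to the first-order form of (9). It therefore has a horseshoe for small $\delta$.

The direction normal to the center manifold contracts, so the horseshoe is hyperbolic in four dimensions and persists in nearby games. Finally, $\gamma_1=0$ in our game because $L^1$ does not depend on $p_2$. By Lemma 1(i), nearby games are frozen-stable as well. ∎

## 6 Conclusions

Freezing the group level can give an infinite delay margin when the true margin is zero. This does not contradict Billard's computations for his own games. It does show that no safety factor, communication schedule or slowing of the group level turns the estimate into a general guarantee. Among regular schemes, stability in all positive games requires giving up every advantage over probability matching. At that accuracy, stepping in log-odds gives convergence at all delays.

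The results concern the mean equation, rather than the random process with a fixed step size. The games in Theorems 1 and 3 depend on the scheme, and their oscillations may be small. At positive delays we prove instability of the unique equilibrium, without describing the attractor. We do not claim that the horseshoe attracts, or that the linear matching scheme is always stable at $\sigma=1$.
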